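\documentclass[final]{siamltex}
\usepackage[leqno]{amsmath}
\usepackage{amssymb}
\usepackage{framed}

\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Diag}{\mathrm{diag}}

\title{Optimal ergodic convergence rates of Lagrangian-based splitting methods: a prediction-correction framework with graded penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast splitting methods can solve separable convex problems with equality constraints. Each block of the objective may be uniformly convex, may have a H\"older continuous gradient, or may be merely convex. From the constraint matrix and the exponents of the blocks we compute a number $\kappa\in[0,1]$. Using an extension of the prediction-correction framework of Zhang, Xia and Li, we show that a proximal augmented Lagrangian method with a matrix penalty has the ergodic rate $O(K^{-1/(1-\kappa)})$ in objective error and constraint violation if $\kappa<1$, and converges linearly if $\kappa=1$. For every constraint matrix with $\kappa<1$, no deterministic splitting method has a better dimension-free rate. For strongly convex and Lipschitz smooth blocks, this gives a necessary and sufficient condition for the rate $O(1/K^2)$. Under that condition we also obtain $o(1/K^2)$ on every instance.
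\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{OPTIMAL ERGODIC CONVERGENCE RATES}{OPTIMAL ERGODIC CONVERGENCE RATES}

\section{Introduction}

The augmented Lagrangian method (ALM) \cite{Hestenes,Powell} underlies many algorithms for the problem
\begin{equation}\label{P1}\tag{P1}
\min\{f(x):~Ax=b\},
\end{equation}
with a closed proper convex function $f:\R^n\to\R\cup\{+\infty\}$ and a matrix $A\in\R^{l\times n}$. Its subproblem couples all the variables. For the two-block problem
\begin{equation}\label{P2}\tag{P2}
\min\{f_1(x_1)+f_2(x_2):~A_1x_1+A_2x_2=b\},
\end{equation}
the alternating direction method of multipliers (ADMM) \cite{GM} avoids this coupling by treating one function at a time. Related splitting methods, such as that of \cite{HTY}, do the same for
\begin{equation}\label{P3}\tag{P3}
\min\Big\{f(x)=\sum_{i=1}^m f_i(x_i):~Ax=\sum_{i=1}^mA_ix_i=b\Big\},
\end{equation}
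where $x_i\in\R^{n_i}$ and each $f_i$ is closed, proper and convex. We regard \eqref{P1} and \eqref{P2} as the cases $m=1$ and $m=2$ of \eqref{P3}.

Our aim is to find the best rate that a splitting method can attain, given $A$ and the regularity of each $f_i$.

The prediction-correction analysis of He and Yuan \cite{HY} gives the ergodic rate $O(1/K)$ for convex problems. The rate $O(1/K^2)$ was obtained by Chambolle and Pock \cite{CP} and Xu \cite{Xu} under strong convexity, and by Tian and Yuan \cite{TY} under smoothness. Zhang, Xia and Li \cite{ZXL} unified such results. Their main theorem gives the rate $O(1/\sum_{k\le K}r^k)$ whenever weights $r^k$ satisfy a telescoping condition. They verify this condition with $r^k$ of order $k$ for splitting methods in two situations. Either one of at most two blocks is strongly convex and the penalty increases, or a block with a full row rank matrix is smooth and the penalty decreases. In the second situation they bound only the Lagrangian gap at an optimal multiplier.

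Later work gave non-ergodic $O(1/K^2)$ rates under the same kinds of assumptions \cite{ZXL2}, see also \cite{ST}, and convergence of the iterates of accelerated ADMM \cite{TT}. Faster rates are known for methods that keep the whole penalty term in one subproblem: $o(1/K^2)$ for differentiable objectives \cite{HHXF}, and arbitrary polynomial or geometric rates with growing penalties \cite{ZSPY}. Sufficient conditions for linear convergence of ADMM appear in \cite{DY,LMZ}. Valkonen and Pock \cite{VP} and Valkonen \cite{V} use different step sizes on different subspaces to get mixed $O(1/K^2)+O(1/K)$ rates under partial strong convexity. Optimal rates under H\"older smoothness and uniform convexity are known for gradient oracles \cite{NN,Nes15,ZG}. Lower bounds of order $1/K$ and $1/K^2$ are known for finite sums with proximal oracles \cite{WS} and for specially constructed constraint matrices \cite{OX}. To our knowledge, the optimal rate for a given multi-block constraint has not been identified.

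{\bf Contributions.}
We describe the block $f_i$ by a convexity exponent $p_i\in[0,\frac12]$ and a smoothness exponent $q_i\in[0,\frac12]$, defined below. The value $0$ means no assumption, $p_i=\frac12$ means strong convexity, and $q_i=\frac12$ means a Lipschitz continuous gradient. For $s,t\ge0$, put
\begin{equation}\label{VL}
\begin{aligned}
V_s&=\{x\in\R^n:~Ax=0,~~x_j=0\text{ whenever }p_j>s\},\\
\Lambda_t&=\{\lambda\in\R^l:~A_j^T\lambda=0\text{ whenever }q_j>t\},
\end{aligned}
\end{equation}
and define
\begin{equation}\label{kappa}
\kappa=\min\big(\{1\}\cup\{s+t:~\lambda^TA_ix_i\ne0\text{ for some }i,~x\in V_s,~\lambda\in\Lambda_t\}\big).
\end{equation}
Define $\kappa_0\le\kappa$ in the same way, with ``$\lambda^TA_ix_i\neq0$'' replaced by ``$x_i\ne0$ and $A_i^T\lambda\ne0$''. In both definitions it suffices to take $s\in\{0,p_1,\dots,p_m\}$ and $t\in\{0,q_1,\dots,q_m\}$.

We first extend the main theorem of \cite{ZXL} so that a telescoping condition at a single saddle point also controls feasibility (Theorem \ref{frame}). Our main result is then that, for $\kappa<1$, the optimal dimension-free rate of deterministic splitting methods for \eqref{P3} is
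\[
|f(x)-f(x^*)|+\|Ax-b\|=\Theta\big(K^{-1/(1-\kappa)}\big),
\]
and that linear convergence is attainable for $\kappa=1$ (Theorems \ref{main} and \ref{lower}). If only the ordinary proximal mappings of the $f_i$ may be used, the same statements hold with $\kappa_0$. For exponents in $\{0,\frac12\}$, this replaces the sufficient conditions of \cite{ZXL} for $O(1/K^2)$ by a necessary and sufficient one, under which we also prove $o(1/K^2)$ (Theorem \ref{little} and Corollary \ref{tri}). The upper bounds are attained by a proximal ALM whose penalty increases on some subspaces and decreases on others.

{\bf Outline.}
Section 2 develops the framework. Section 3 constructs the method, proves the upper and lower bounds, and specializes them to \eqref{P1}--\eqref{P3}. Section 4 concludes.

{\bf Notation.}
We write $\|\cdot\|$ for the Euclidean norm, $\|A\|$ for the spectral norm of $A$, and $\|x\|_D^2=x^TDx$. Redundant constraints can be deleted, so we assume that $A$ has full row rank. We use two standard notions, parametrized as follows.

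\begin{definition}\label{defp}
A convex function $f$ has convexity exponent $p\in(0,\frac12]$ with constant $\sigma>0$ if
\[
f(y)\ge f(x)+\langle g,y-x\rangle+\sigma p\|y-x\|^{1/p},\quad\forall x,y,~~\forall g\in\partial f(x).
\]
\end{definition}
\begin{definition}\label{defq}
A convex function $f$ has smoothness exponent $q\in(0,\frac12]$ with constant $L>0$ if it is finite and differentiable, and
\[
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+L(1-q)\|y-x\|^{1/(1-q)},\quad\forall x,y.
\]
\end{definition}

The latter inequality holds if $\nabla f$ is H\"older continuous of order $q/(1-q)$ with constant $L$. It implies
\begin{equation}\label{coco}
f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+qL^{1-1/q}\|\nabla f(y)-\nabla f(x)\|^{1/q}.
\end{equation}
To see this, apply it at $y$ to the nonnegative function $f-f(x)-\langle\nabla f(x),\cdot-x\rangle$ and minimize the resulting upper bound. Letting $\|y-x\|\to\infty$ shows that both exponents can be positive only if $p=q=\frac12$. We consider only exponents $(p_i,q_i)$ consistent with this, and use common constants $\sigma,L$ for all blocks.

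\section{The prediction-correction framework at a saddle point}

Let $\cL(x,\lambda)=f(x)-\lambda^T(Ax-b)$. We assume throughout that $\cL$ has a saddle point $(x^*,\lambda^*)$, that is, $Ax^*=b$ and $A^T\lambda^*\in\partial f(x^*)$. We set
\[
\ell(x)=\cL(x,\lambda^*)-f(x^*)\ge0,\qquad \Err(x)=|f(x)-f(x^*)|+\|Ax-b\|,
\]
and, for a fixed matrix $J$,
\[
u=\begin{pmatrix}x\\\lambda\end{pmatrix},\qquad
v=\begin{pmatrix}Jx\\\lambda\end{pmatrix},\qquad
F(u)=\begin{pmatrix}-A^T\lambda\\Ax-b\end{pmatrix}.
\]
The vectors $u^*,v^*$ and $\widetilde u^k,\widetilde v^k$ are formed in the same way.

\subsection{Zhang, Xia and Li's framework}
We state the framework of \cite{ZXL} with a general remainder $\delta^k(x)\ge0$. In \cite{ZXL} the remainder is a squared distance between points or between gradients. In Section 3 it will be a Bregman distance.

\begin{framed}
\noindent{\bf[Prediction step.]} From $v^k$, compute $\widetilde u^k$ with $\widetilde x^k\in{\rm dom}\,f$ such that, for all $x\in{\rm dom}\,f$ and all $\lambda$,
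\begin{equation}\label{PS}\tag{PS}
f(x)-f(\widetilde x^k)+(u-\widetilde u^k)^TF(\widetilde u^k)\ge(v-\widetilde v^k)^TQ^k(v^k-\widetilde v^k)+\delta^k(x).
\end{equation}
\noindent{\bf[Correction step.]} Set
\begin{equation}\label{CS}\tag{CS}
v^{k+1}=v^k-M^k(v^k-\widetilde v^k).
\end{equation}
\end{framed}

\begin{framed}
\noindent{\bf[Convergence conditions.]} For some symmetric matrix $H^k$,
\begin{gather}
Q^k=H^kM^k,\label{CC1}\tag{CC1}\\
G^k:=(Q^k)^T+Q^k-(M^k)^TH^kM^k.\label{CC2}\tag{CC2}
\end{gather}
\end{framed}

The following identity is taken from \cite[Lemma 2.2]{ZXL}, see also \cite{HY}.
\begin{lemma}\label{ident}
If \eqref{CS}, \eqref{CC1} and \eqref{CC2} hold, then for every $v$,
\[
2(v-\widetilde v^k)^TQ^k(v^k-\widetilde v^k)=\|v^{k+1}-v\|_{H^k}^2-\|v^k-v\|_{H^k}^2+\|v^k-\widetilde v^k\|_{G^k}^2.
\]
\end{lemma}

Theorem 2.3 of \cite{ZXL} bounds the ergodic Lagrangian gap at each multiplier $\lambda$ for which these terms, with the remainder and weights $r^k$, telescope. For smooth blocks the telescoping is verified there only at $\lambda=\lambda^*$. This bounds $\ell$, but a bound on $\ell$ alone does not bound $\Err$. For example, $\ell\equiv0$ when $f$ is linear.

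\subsection{Ergodic convergence rates from one saddle point}
We require telescoping only at $v^*$ and add a structural condition on the multiplier part of $H^k$.

\begin{framed}
\noindent{\bf[Additional convergence conditions.]} There are $r^k>0$, $\Theta^k\ge0$ and $H_0^k\succeq0$ such that, with $\Phi_k=\|v^k-v^*\|^2_{H_0^k}$ and for $0\le k\le K$,
\begin{equation}\label{CC3}\tag{CC3}
\begin{aligned}
r^k\big(\|v^{k+1}-v^*\|_{H^k}^2-\|v^k-v^*\|_{H^k}^2&+\|v^k-\widetilde v^k\|_{G^k}^2+2\delta^k(x^*)\big)\\
&\ge\Phi_{k+1}-\Phi_k+\Theta^{k+1}-\Theta^k.
\end{aligned}
\end{equation}
There are orthogonal projectors $P_1,\dots,P_\nu$ with sum $I_l$, and positive numbers $s_j^k$ nondecreasing in $k$, such that for $0\le k\le K+1$,
\begin{equation}\label{CC4}\tag{CC4}
r^kH^k=\begin{pmatrix}*&0\\0&S^k\end{pmatrix},\quad
H_0^k\succeq\begin{pmatrix}0&0\\0&S^k\end{pmatrix},\quad
S^k=\sum_{j=1}^\nu s_j^kP_j.
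\end{equation}
\end{framed}

\begin{theorem}\label{frame}
Let \eqref{PS}--\eqref{CS} satisfy \eqref{CC1}--\eqref{CC4}. Put $\Gamma=\Phi_0+\Theta^0$, $\Sigma_K=\sum_{k=0}^Kr^k$ and $\widetilde X^K=\sum_{k=0}^Kr^k\widetilde x^k/\Sigma_K$. Then
\begin{equation}\label{framebd}
\ell(\widetilde X^K)\le\frac{\Gamma}{2\Sigma_K},\qquad
\|A\widetilde X^K-b\|_{(S^K)^{-1}}\le\frac{3\sqrt{\nu\Gamma}}{\Sigma_K}.
\end{equation}
Consequently, for every feasible $x'$ and every $\lambda$,
\[
f(\widetilde X^K)-f(x')-\lambda^T(A\widetilde X^K-b)\le\frac{\Gamma/2+3\sqrt{\nu\Gamma}\,\|\lambda-\lambda^*\|_{S^K}}{\Sigma_K}.
\]
\end{theorem}
\begin{proof}
At $u=u^*$, the left side of \eqref{PS} equals $-\ell(\widetilde x^k)$. Lemma \ref{ident} and \eqref{CC3} therefore give
\[
2r^k\ell(\widetilde x^k)+\Phi_{k+1}+\Theta^{k+1}\le\Phi_k+\Theta^k.
\]
Summation and the convexity of $\ell$ give the first bound. We also get $\Phi_k\le\Gamma$ for $k\le K+1$.

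For fixed $x$, both sides of \eqref{PS} are affine in $\lambda$, so their slopes agree. Since $Q^k(v^k-\widetilde v^k)=H^k(v^k-v^{k+1})$, this means
\[
r^k(A\widetilde x^k-b)=S^k(\lambda^k-\lambda^{k+1}).
\]
Fix $j$ and write $s^k=s_j^k$ and $z^k=P_j(\lambda^k-\lambda^*)$. By \eqref{CC4}, $\|z^k\|\le\sqrt{\Gamma/s^k}$. Summation by parts yields
\[
\Sigma_KP_j(A\widetilde X^K-b)=s^0z^0+\sum_{k=1}^K(s^k-s^{k-1})z^k-s^Kz^{K+1}.
\]
As $(s^k-s^{k-1})/\sqrt{s^k}\le2(\sqrt{s^k}-\sqrt{s^{k-1}})$, the right side has norm at most $3\sqrt{\Gamma s^K}$. Squaring, dividing by $s^K$ and adding over $j$ gives the second bound. The last claim follows from \eqref{framebd}, $f(x')\ge f(x^*)$ and the Cauchy--Schwarz inequality.
\end{proof}

\section{Optimal ergodic convergence rates}

We now assume that $f_i$ has exponents $(p_i,q_i)$, and fix a parameter $\alpha\in[0,\kappa]$ and a dual step size $\gamma\in(0,2)$. Unless stated otherwise, $C,C_1,C_2$ denote positive constants depending only on $A$, the exponents, $\alpha,\gamma,\sigma$ and $L$. The value of $C$ may change from line to line.

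\subsection{Graded penalty and proximal matrices}
As in \cite{V,VP}, we let step sizes change at different speeds on different subspaces. Here the subspaces and the speeds are read off from \eqref{VL}. For a symmetric matrix $E$, let $\cX_{\le e}$ be the span of its eigenvectors with eigenvalue at most $e$. Define $\cX_{<e}$, $\cX_{\ge e}$ and $\cX_{>e}$ likewise. Put $h=(1-\alpha)/2$.

\begin{lemma}\label{grading}
There is a symmetric matrix $E=\Diag(E_1,\dots,E_m)$, with $E_i\in\R^{n_i\times n_i}$, such that
\begin{itemize}
\item[(a)] the eigenvalues of $E_i$ lie in $[0,\alpha]\cap[p_i-h,\ \alpha-q_i+h]$;
\item[(b)] $V_s\subseteq\cX_{\le s}$ for all $s\ge0$;
\item[(c)] $A^T\Lambda_t\subseteq\cX_{\ge\alpha-t}$ for all $t\ge0$.
\end{itemize}
If $\alpha\le\kappa_0$, each $E_i$ can be taken to be a multiple of the identity.
\end{lemma}
\begin{proof}
Let $c_i=\max\{\alpha-q_i,\alpha/2\}$ and
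\[
U_i(s)=\begin{cases}\{0\},&s<0,\\ \{x_i:~x\in V_s\},&0\le s<c_i,\\ \R^{n_i},&s\ge c_i.\end{cases}
\]
This is a nondecreasing, right-continuous step function of subspaces. At each jump $s$, let $E_i$ act as multiplication by $s$ on the orthogonal complement of $U_i(s-)$ in $U_i(s)$. Then (b) holds.

Since $U_i(s)=\{0\}$ for $s<\min\{p_i,c_i\}$, the eigenvalues of $E_i$ lie between $\min\{p_i,c_i\}$ and $c_i$. This gives (a), because $p_i,q_i\le\frac12$ implies $p_i-h\le\alpha/2\le\alpha-q_i+h$.

For (c), let $\lambda\in\Lambda_t$ and let $e<\alpha-t$ be an eigenvalue of $E_i$. If $e<c_i$, then $e+t<\kappa$ shows that $A_i^T\lambda\perp U_i(e)$. If $e=c_i$, then $t<\alpha-c_i\le q_i$, so $A_i^T\lambda=0$. In both cases $A_i^T\lambda$ is orthogonal to the eigenspace of $e$.

If $\alpha\le\kappa_0$, replace every nonzero $U_i(s)$ by $\R^{n_i}$, so that $E_i$ is scalar. Only the case $e<c_i$ of (c) needs a new argument. There some $x\in V_e$ has $x_i\neq0$, and $e+t<\kappa_0$ forces $A_i^T\lambda=0$.
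\end{proof}

Let $\cE$ be the set of eigenvalues of $E$ and $\nu=|\cE|$. For $e\in\cE$, let $\Pi_e$ be the spectral projector of $E$, and let $P_e$ be the orthogonal projector onto the orthogonal complement of $A\cX_{<e}$ in $A\cX_{\le e}$. Then $\sum_eP_e=I_l$, and $P_eA\Pi_{e'}=0$ for $e'<e$. For $\tau\ge1$, define
\begin{equation}\label{DB}
D(\tau)=\sum_{e\in\cE}\tau^{2e-\alpha}\Pi_e,\qquad
B(\tau)=\beta\sum_{e\in\cE}\tau^{2e-\alpha}P_e,\qquad\beta=\frac1{2\nu\|A\|^2}.
\end{equation}
The matrix $D(\tau)$ is block diagonal. Since $\|P_eAx\|^2\le\|A\|^2\sum_{e'\ge e}\|\Pi_{e'}x\|^2$, we have $\tau^{2e-\alpha}\|P_eAx\|^2\le\|A\|^2\|x\|^2_{D(\tau)}$. Hence
\begin{equation}\label{half}
A^TB(\tau)A\preceq\tfrac12D(\tau).
\end{equation}

The next lemma is the key estimate. Every direction whose weight grows with $\tau$ is controlled by the regular blocks and by a residual.

\begin{lemma}\label{key}
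There is $C_1$ such that, for all $\tau\ge1$, $x,g\in\R^n$ and $\lambda\in\R^l$,
\begin{align}
\sum_{e>0}\tau^{2e}\|\Pi_ex\|^2&\le C_1\Big(\sum_{p_j>0}\tau^{2p_j}\|x_j\|^2+\tau\|Ax\|_{B(\tau)}^2\Big),\label{keyP}\\
\sum_{e<\alpha}\tau^{2(\alpha-e)}\|P_e\lambda\|^2&\le C_1\Big(\sum_{q_j>0}\tau^{2q_j}\|g_j\|^2+\tau\|A^T\lambda-g\|_{D(\tau)^{-1}}^2\Big).\label{keyD}
\end{align}
\end{lemma}
\begin{proof}
If two matrices satisfy $\ker Y_2\subseteq\ker Y_1$, then $\|Y_1z\|\le C\|Y_2z\|$ for some $C$ and all $z$. We use this fact twice.

Fix $e\in\cE$ with $e>0$. We claim that
\begin{equation}\label{kerP}
\|\Pi_ex\|^2\le C\Big(\sum_{p_j\ge e}\|x_j\|^2+\sum_{e'\ge e-h}\|P_{e'}Ax\|^2\Big).
\end{equation}
Suppose that the right side vanishes. Then $Ax=Ax'$ for some $x'\in\cX_{<e-h}$. By Lemma \ref{grading}(a), $x'_j=0$ whenever $p_j\ge e$. Thus $x-x'\in V_s$ for some $s\in[0,e)$. By (b), $x\in\cX_{<e}$, so $\Pi_ex=0$. This proves \eqref{kerP}. Multiply it by $\tau^{2e}$. In the two sums we have $2e\le2p_j$ and $2e\le1+2e'-\alpha$, respectively. Adding over $e$ gives \eqref{keyP}.

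Now fix $e\in\cE$ with $e<\alpha$. We claim that
\begin{equation}\label{kerD}
\|P_e\lambda\|^2\le C\Big(\sum_{q_j\ge\alpha-e}\|g_j\|^2+\sum_{e'\le e+h}\|\Pi_{e'}(A^T\lambda-g)\|^2\Big).
\end{equation}
Suppose that the right side vanishes. If $q_j\ge\alpha-e$, all eigenvalues of $E_j$ are at most $e+h$ by (a), so $A_j^T\lambda=g_j=0$. Thus $\lambda\in\Lambda_t$ for some $t\in[0,\alpha-e)$. By (c), $A^T\lambda\in\cX_{>e}$. Hence $\lambda\perp A\cX_{\le e}$ and $P_e\lambda=0$. This proves \eqref{kerD}. Multiply it by $\tau^{2(\alpha-e)}$. In the two sums we have $2(\alpha-e)\le2q_j$ and $2(\alpha-e)\le1+\alpha-2e'$. Adding over $e$ gives \eqref{keyD}.
\end{proof}

\subsection{An algorithm for solving \eqref{P3}}
Call the exponents \emph{standard} if they all lie in $\{0,\frac12\}$. For $\theta\in(0,1]$ and $0\le k\le K$, set
\begin{equation}\label{tau}
\tau_0=1,\quad\tau_{k+1}=\tau_k+\theta\eta_k\tau_k^\alpha,\quad
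\eta_k=\begin{cases}1&\text{for standard exponents},\\ \frac{k+1}{K+1}&\text{otherwise}.\end{cases}
\end{equation}
Let $B^k=B(\tau_k)$, and let $D^k=D(\tau_k)$ have diagonal blocks $D_i^k$. The \emph{graded ALM} is
\begin{equation}\label{ALG}
\begin{cases}
\widehat\lambda^k=\lambda^k-B^k(Ax^k-b),\\
x_i^{k+1}=\arg\min\limits_{x_i}\big\{f_i(x_i)-(\widehat\lambda^k)^TA_ix_i+\frac12\|x_i-x_i^k\|_{D_i^k}^2\big\},\quad i=1,\dots,m,\\
\lambda^{k+1}=\lambda^k-\gamma B^k(Ax^{k+1}-b).
\end{cases}
\end{equation}
This is the proximal ALM with penalty $\frac12\|Ax-b\|^2_{B^k}$ and proximal matrix $T^k=D^k-A^TB^kA$. By \eqref{half}, $\frac12D^k\preceq T^k\preceq D^k$. The $m$ subproblems are independent. When the $E_i$ are scalar, they are ordinary proximal mappings. The projectors in \eqref{DB} are computed only once.

Take $J=I_n$, $\widetilde x^k=x^{k+1}$ and $\widetilde\lambda^k=\lambda^k-B^k(Ax^{k+1}-b)$. The optimality conditions of the subproblems say that
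\[
g^k:=A^T\widetilde\lambda^k-T^k(x^{k+1}-x^k)\in\partial f(x^{k+1}).
\]
Together with $A\widetilde x^k-b=(B^k)^{-1}(\lambda^k-\widetilde\lambda^k)$, this puts \eqref{ALG} in the form of Section 2.

\begin{framed}
\noindent{\bf[Prediction step.]} \eqref{PS} holds with equality, where
\[
Q^k=\begin{pmatrix}T^k&0\\0&(B^k)^{-1}\end{pmatrix},\quad
\delta^k(x)=f(x)-f(x^{k+1})-\langle g^k,x-x^{k+1}\rangle.
\]
\noindent{\bf[Correction step.]} \eqref{CS} holds with $M^k=\Diag(I_n,\gamma I_l)$.
\end{framed}

Conditions \eqref{CC1}--\eqref{CC2} hold with
\[
H^k=\Diag\big(T^k,\gamma^{-1}(B^k)^{-1}\big),\qquad G^k=\Diag\big(T^k,(2-\gamma)(B^k)^{-1}\big).
\]
We choose $r^k=\tau_k^\alpha$ and $H_0^k=r^kH^k=\Diag(r^kT^k,S^k)$. Explicitly,
\begin{equation}\label{H0}
r^kT^k=\sum_e\tau_k^{2e}\big(\Pi_e-\beta A^TP_eA\big),\qquad S^k=\frac1{\gamma\beta}\sum_e\tau_k^{2(\alpha-e)}P_e,
\end{equation}
so \eqref{CC4} holds. It remains to verify \eqref{CC3}. We abbreviate
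\[
\begin{gathered}
\delta_k=\delta^k(x^*),\qquad\vartheta_k=\frac{\tau_{k+1}-\tau_k}{\tau_k}=\frac{\theta\eta_kr^k}{\tau_k}\le1,\\
\Delta_k=\|v^k-\widetilde v^k\|^2_{G^k}=\|x^{k+1}-x^k\|_{T^k}^2+(2-\gamma)\|Ax^{k+1}-b\|_{B^k}^2.
\end{gathered}
\]
Fractional exponents are handled, as in \cite{Nes15}, by quadratic estimates with an additive error. The factors $\eta_k$ keep the total error bounded when $\alpha<1$.

\begin{lemma}\label{cc3}
There is $C_2\geq1$ such that, if $\theta\le\theta_0:=1/(6C_2)$, then
\begin{equation}\label{absorb}
\|v^{k+1}-v^*\|^2_{H_0^{k+1}-H_0^k}\le\tfrac12r^k(\delta_k+\Delta_k)+\Theta^k-\Theta^{k+1}.
\end{equation}
Here $\Theta^k=0$ for standard exponents. Otherwise $\Theta^k=3C_2\sum_{j=k}^K\vartheta_j\eta_j^{2\omega_0}$, where $\omega_0$ is the smallest positive number among the $p_i$ and $q_i$. In particular, \eqref{CC3} holds.
\end{lemma}
\begin{proof}
Define
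\begin{equation}\label{Psi}
\Psi_k=\sum_{e>0}\tau_k^{2e}\|\Pi_e(x^{k+1}-x^*)\|^2+\frac1{\gamma\beta}\sum_{e<\alpha}\tau_k^{2(\alpha-e)}\|P_e(\lambda^{k+1}-\lambda^*)\|^2.
\end{equation}
For $a\in(0,2]$ we have $0\le\tau_{k+1}^a-\tau_k^a\le3\vartheta_k\tau_k^a$. In \eqref{H0}, the terms with exponent zero do not depend on $k$, and the terms $-\beta\tau_k^{2e}A^TP_eA$ are nonincreasing. Hence the left side of \eqref{absorb} is at most $3\vartheta_k\Psi_k$.

To bound $\Psi_k$, note that
\[
A^T\lambda^{k+1}-g^k=(1-\gamma)A^TB^k(Ax^{k+1}-b)+T^k(x^{k+1}-x^k).
\]
By \eqref{half}, $B^kA(D^k)^{-1}A^TB^k\preceq B^k$ and $T^k(D^k)^{-1}T^k\preceq T^k$. Therefore
\begin{equation}\label{resid}
\|Ax^{k+1}-b\|_{B^k}^2+\|A^T\lambda^{k+1}-g^k\|_{(D^k)^{-1}}^2\le\frac4{2-\gamma}\Delta_k.
\end{equation}
The number $\delta_k$ is the sum of the nonnegative Bregman distances of the blocks. So Definition \ref{defp} and \eqref{coco} give
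\[
\|x_j^{k+1}-x_j^*\|^2\le C\delta_k^{2p_j}\ \text{ if }p_j>0,\qquad
\|g_j^k-A_j^T\lambda^*\|^2\le C\delta_k^{2q_j}\ \text{ if }q_j>0.
\]
Applying Lemma \ref{key} to $x^{k+1}-x^*$, $g^k-A^T\lambda^*$ and $\lambda^{k+1}-\lambda^*$, we obtain
\[
\Psi_k\le C\Big(\sum_\omega(\tau_k\delta_k)^{2\omega}+\tau_k\Delta_k\Big),
\]
where $\omega$ runs over the positive numbers among the $p_j$ and $q_j$.

For $z\ge0$, $\eta\in(0,1]$ and $\omega\in(0,\frac12]$, we have $z^{2\omega}\le\eta^{2\omega}+z/\eta$, as one sees from the cases $z\le\eta$ and $z>\eta$. The term $\eta^{2\omega}$ can be omitted if $\omega=\frac12$. Thus, for some $C_2\ge1$,
\begin{equation}\label{Psibd}
\Psi_k\le C_2\Big(\frac{\tau_k(\delta_k+\Delta_k)}{\eta_k}+\eta_k^{2\omega_0}\Big),
\end{equation}
where the last term is absent for standard exponents. Multiplying by $3\vartheta_k$ and using $\vartheta_k\tau_k/\eta_k=\theta r^k$ proves \eqref{absorb}.

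Finally, since $H_0^k=r^kH^k$, condition \eqref{CC3} is \eqref{absorb} with $\frac12r^k(\delta_k+\Delta_k)$ replaced by the larger quantity $r^k(2\delta_k+\Delta_k)$.
\end{proof}

The feasibility bound in \eqref{framebd} is weak in directions where $S^K$ is large. We remove this part of the residual by moving the smooth blocks once, at the end.

\begin{framed}
\noindent{\bf[Output step.]} Given $X\in\R^n$, let $W=\Diag(\tau_K^{2q_1}I_{n_1},\dots,\tau_K^{2q_m}I_{n_m})$ and
\begin{equation}\label{out}
y=WA^T(AWA^T)^{-1}(AX-b),\qquad
\widehat X_j=\begin{cases}X_j-y_j,&q_j>0,\\X_j,&q_j=0.\end{cases}
\end{equation}
\end{framed}

This step does not evaluate $f$, and it does nothing if no block is smooth.

\begin{lemma}\label{output}
If $\ell(X)\le\mu^2/\tau_K$ and $\|AX-b\|_{(S^K)^{-1}}\le\mu/\tau_K$, then
\[
\Err(\widehat X)\le C(1+\|\lambda^*\|)(\mu+\mu^2)/\tau_K.
\]
\end{lemma}
\begin{proof}
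Inequality \eqref{keyD} with $g=A^T\lambda$, together with $\|\lambda\|\le C\|A^T\lambda\|$, gives $S^K\preceq C\,AWA^T$. Hence
\[
\|y\|_{W^{-1}}=\|AX-b\|_{(AWA^T)^{-1}}\le C\mu/\tau_K,\qquad\text{so}\qquad\|y_j\|\le C\mu\,\tau_K^{q_j-1}.
\]
Since $Ay=AX-b$, we get $\|A\widehat X-b\|=\|\sum_{q_j=0}A_jy_j\|\le C\mu/\tau_K$.

Write $\ell(x)=\sum_j\ell_j(x_j)$, where $\ell_j(x_j)=f_j(x_j)-f_j(x_j^*)-\langle A_j^T\lambda^*,x_j-x_j^*\rangle\ge0$. If $q_j>0$, Definition \ref{defq} gives
\begin{equation}\label{sym}
\ell_j(X_j-y_j)\le\ell_j(X_j-y_j)+\ell_j(X_j+y_j)\le2\ell_j(X_j)+2L\|y_j\|^{1/(1-q_j)}.
\end{equation}
As $1\le1/(1-q_j)\le2$, it follows that $\ell(\widehat X)\le C(\mu+\mu^2)/\tau_K$. We conclude from $\Err(\widehat X)\le\ell(\widehat X)+(1+\|\lambda^*\|)\|A\widehat X-b\|$.
\end{proof}

We can now prove the upper bound.

\begin{theorem}\label{main}
Let $\alpha\in[0,\kappa]$, $\gamma\in(0,2)$ and $\theta\in(0,\theta_0]$. Run \eqref{ALG} for $k=0,\dots,K$ from any $v^0$, and let $\widehat X^K$ be the result of \eqref{out} applied to $\widetilde X^K$. Then
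\[
\Err(\widehat X^K)\le C(1+\|\lambda^*\|)(1+\|v^0-v^*\|^2)\cdot
\begin{cases}(K+1)^{-1/(1-\alpha)},&\alpha<1,\\(K+1)\,2^{-\theta K/2},&\alpha=1,\end{cases}
\]
where $C$ may also depend on $\theta$. If $\alpha\le\kappa_0$, this is achieved with the ordinary proximal mappings of the $f_i$.
\end{theorem}
\begin{proof}
By \eqref{tau}, $\tau_K\le1+\sum_{k<K}r^k\le\Sigma_K$. By Lemma \ref{cc3} and Theorem \ref{frame}, we may apply Lemma \ref{output} with $\mu=3\sqrt{\nu\Gamma}$, where $\Gamma\le C\|v^0-v^*\|^2+\Theta^0$. It remains to estimate $\tau_K$ and $\Theta^0$.

If $\alpha=1$, then $\tau_K=\prod_{k<K}(1+\theta\eta_k)\ge2^{\theta K/2}$ and $\Theta^0\le3C_2(K+1)$.

Let $\alpha<1$ and $c=2^{1-\alpha}-1\in(0,1]$. By concavity, $(1+\vartheta)^{1-\alpha}\ge1+c\vartheta$ on $[0,1]$. So $\tau_{k+1}^{1-\alpha}\ge\tau_k^{1-\alpha}+c\theta\eta_k$, and therefore
\begin{equation}\label{taulow}
\tau_k^{1-\alpha}\ge c\theta\sum_{j=0}^k\eta_j\ge\tfrac12c\theta(k+1)\eta_k.
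\end{equation}
Since $\eta_K=1$, this gives the required lower bound on $\tau_K$. It also gives $\vartheta_k\le2/(c(k+1))$. Hence, for nonstandard exponents,
\[
\Theta^0\le\frac{6C_2}{c(K+1)^{2\omega_0}}\sum_{k=0}^K(k+1)^{2\omega_0-1}\le\frac{3C_2}{c\,\omega_0}.
\]
The last assertion follows from Lemma \ref{grading}.
\end{proof}

\begin{rem}\label{dimfree}
The constants are dimension-free in the following sense. Replace each $A_i$ by $A_i\otimes I_d$, so that every scalar variable becomes a vector in $\R^d$. The spaces in \eqref{VL} become $V_s\otimes\R^d$ and $\Lambda_t\otimes\R^d$, so $\kappa$ and $\kappa_0$ do not change. We may use $E\otimes I_d$. All estimates that involve $A$ compare quadratic forms and are preserved by the Kronecker product. Thus $\theta_0$ and $C$ do not depend on $d$.
\end{rem}

\begin{rem}
Theorem \ref{frame} also applies to the multi-block method in \cite[Theorem 3.5]{ZXL}, with $S^k=I_l/(\gamma(\beta^k)^2)$, where $\beta^k$ is its penalty. Suppose that $A_m$ has full row rank and that $1/\beta^k$ increases linearly. Then \eqref{framebd} gives $\|A\widetilde X^K-b\|=O(1/K)$. Subtracting $A_m^T(A_mA_m^T)^{-1}(A\widetilde X^K-b)$ from $\widetilde X_m^K$ gives a feasible point. By \eqref{sym}, its objective error is $O(1/K^2)$.
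\end{rem}

\subsection{$o(1/K^2)$ ergodic convergence rates}
For standard exponents, \eqref{tau} does not involve $K$, so the method generates one infinite sequence. Averaging only the second half of the iterates then improves the rate.

\begin{theorem}\label{little}
In Theorem \ref{main}, suppose that the exponents are standard and $\alpha<1$. Then $(x^k,\lambda^k)$ converges to a saddle point. Let $k_0=\lfloor K/2\rfloor$, and let $\widehat Y^K$ be the result of \eqref{out} applied to $\sum_{k=k_0}^Kr^kx^{k+1}/\sum_{k=k_0}^Kr^k$. Then
\[
\Err(\widehat Y^K)=o\big(K^{-1/(1-\alpha)}\big).
\]
\end{theorem}
\begin{proof}
By \eqref{PS} at $u^*$, Lemma \ref{ident} and $\ell\ge0$, we have $\|v^{k+1}-v^*\|^2_{H_0^k}\le\Phi_k-r^k(2\delta_k+\Delta_k)$. With \eqref{absorb}, this gives
\begin{equation}\label{fejer}
\Phi_{k+1}\le\Phi_k-\tfrac12r^k(\delta_k+\Delta_k)
\end{equation}
for every saddle point $v^*$. Fix one. Since $H_0^k\succeq\Diag(\frac12I_n,\frac1{\gamma\beta}I_l)$, the sequence $\{v^k\}$ is bounded. Moreover,
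\[
\sum_k\vartheta_k\tau_k(\delta_k+\Delta_k)=\theta\sum_kr^k(\delta_k+\Delta_k)<\infty,
\]
whereas $\sum_k\vartheta_k=\infty$ because $\tau_k\to\infty$. So there is a subsequence along which $\tau_k(\delta_k+\Delta_k)\to0$ and $v^{k+1}$ tends to some $v^\infty=(x^\infty,\lambda^\infty)$.

We have $\tau_kB^k\succeq\beta I_l$ and $\tau_k(D^k)^{-1}\succeq I_n$. By \eqref{resid}, $Ax^{k+1}-b\to0$ and $A^T\lambda^{k+1}-g^k\to0$ along the subsequence. Since the graph of $\partial f$ is closed, $v^\infty$ is a saddle point.

By \eqref{Psibd}, $\Psi_k\to0$ along the same subsequence. Hence $\Pi_e(x^\infty-x^*)=0$ for $e>0$, and $P_e(\lambda^\infty-\lambda^*)=0$ for $e<\alpha$. Thus \eqref{Psi} does not change if we replace $v^*$ by $v^\infty$, which we now do. From \eqref{H0} and $\tau_{k+1}\le2\tau_k$,
\[
\Phi_{k+1}\le4\Psi_k+C\|v^{k+1}-v^\infty\|^2\to0
\]
along the subsequence. By \eqref{fejer}, the whole sequence $\Phi_k$ tends to zero, so $v^k\to v^\infty$.

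Since $r^k$ is nondecreasing, $\sum_{k=k_0}^Kr^k\ge\Sigma_K/2\ge\tau_K/2$. Apply Theorem \ref{frame} to the iterations $k_0,\dots,K$. Lemma \ref{output} then applies with $\mu=6\sqrt{\nu\Phi_{k_0}}\to0$, and \eqref{taulow} gives the rate.
\end{proof}

\subsection{Matching lower bounds}
We consider \eqref{P3} with the matrices $A_i\otimes I_d$ of Remark \ref{dimfree}. A \emph{splitting method} is a deterministic algorithm that knows the constraints, the exponents and all constants, but learns about $f$ only through \emph{calls}. In a call it chooses a block $i$ and a closed proper convex function $\psi$ that is bounded below. It receives a minimizer $x_i$ of $f_i+\psi$, the value $f_i(x_i)$, and a vector $g\in\partial f_i(x_i)$ with $-g\in\partial\psi(x_i)$. Any such answer is allowed, and answers exist for all functions constructed below. The method may perform any other computation and may output any point.

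Calls include subgradient evaluations, the subproblems of ADMM and its linearized variants, and those of \eqref{ALG}. We call the method \emph{proximal} if $\psi$ is always a positive multiple of $\|\cdot-z\|^2$ for some $z$.

The proof below uses the alternating chain and the adaptive choice of orthogonal directions of Woodworth and Srebro \cite{WS}. The new step is to embed the chain in an arbitrary constraint, at the scale given by \eqref{kappa}.

\begin{theorem}\label{lower}
Fix $A$ and exponents with $\kappa<1$. There are $\sigma,L,R,c_0>0$, depending only on these data, with the following property. Let $K\ge1$ and $d\ge5nK$, and take any splitting method that makes at most $K$ calls. Then there are functions $f_i$ on $\R^{n_id}$, with exponents $(p_i,q_i)$ and constants $\sigma,L$, and valid answers to the calls, such that the problem with constraint $(A\otimes I_d)x=0$ has a saddle point of norm at most $R$ and the output $x$ satisfies
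\[
\Err(x)\ge c_0K^{-1/(1-\kappa)}.
\]
For proximal methods, the same statement holds with $\kappa_0$ in place of $\kappa$.
\end{theorem}
\begin{proof}
We identify $x$ with an $n\times d$ matrix $X$ with rows $X_c$, $c=1,\dots,n$, and use the Frobenius norm. The constraint reads $AX=0$. Let $p_c,q_c$ be the exponents of the block that contains row $c$.

\emph{Step 1: coordinates.}
Take $s,t,i$, $\xi\in V_s$ and $\bar\lambda\in\Lambda_t$ attaining the minimum that defines $\kappa$, or $\kappa_0$ in the proximal case. Put $\zeta=A^T\bar\lambda$. Orthogonal changes of coordinates within the blocks do not affect the statement. In the general case, choose them so that $\xi$ has at most one nonzero entry in each block. In the proximal case, choose a basis vector of block $i$ that is orthogonal to neither $\xi$ nor $\zeta$.

In both cases the $n$ numbers $\xi_c\zeta_c$ are not all zero, and their sum is $\bar\lambda^TA\xi=0$. Let $I_+$ and $I_-$ be the sets of rows where they are positive and negative. Rescale $\xi$ and $\bar\lambda$ so that $\|\xi\|=1$ and $\sum_{c\in I_+}\xi_c\zeta_c=1$. By \eqref{VL},
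\begin{equation}\label{supp}
\xi_c\ne0\ \Rightarrow\ p_c\le s,\qquad\zeta_c\ne0\ \Rightarrow\ q_c\le t.
\end{equation}
Set $C_3=\sqrt2(\|\zeta\|_1+\|\bar\lambda\|)\ge1$ and
\[
N=2nK+1,\qquad\varepsilon=\big(2(n+1)C_3N\big)^{-1/(1-s-t)}<1,\qquad a=\varepsilon^s/\sqrt N.
\]

\emph{Step 2: the instance.}
Let $w_1,\dots,w_N\in\R^d$ be orthonormal vectors, to be chosen in Step 4. For $c\in I_+\cup I_-$, define an affine map $\cA_c$ on $\R^d$ by its components
\[
(\cA_cz)_j=\big(\langle w_j,z\rangle-\langle w_{j-1},z\rangle\big)/\sqrt2.
\]
Here $j\in\{1,\dots,N\}$ runs over the odd indices if $c\in I_+$ and over the even indices if $c\in I_-$, and $\langle w_0,z\rangle$ stands for the constant $\xi_ca$. Put $\cA_cz=z$ if $\xi_c=0$, and $\cA_c=0$ for the remaining rows. The linear part of each $\cA_c$ has norm at most one, and $\|\cA_c0\|\le1$. Define
\[
f(X)=\sum_{c=1}^n\Big(\varphi_c(X_c)+\|\cA_cX_c\|^{1/(1-q_c)}\Big),\quad
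\varphi_c(z)=\begin{cases}\|z\|^{1/p_c},&p_c>0,\\(\|z\|-1)_+^{1/(1-q_c)},&p_c=0,\end{cases}
\]
and let $f_i$ collect the rows of block $i$.

We use two known facts. For $r\ge2$, the Bregman distance of $\|\cdot\|^r$ between $z$ and $z'$ is at least $2^{2-r}\|z-z'\|^r$ \cite[Lemma 4]{Nes08}. For $1<r\le2$, the gradient of $\|\cdot\|^r/r$ is H\"older continuous of order $r-1$ with constant $2^{2-r}$ \cite{RN}. The second fact also covers $(\|z\|-1)_+^r/r$. Indeed, its gradient is that of $\|\cdot\|^r/r$ evaluated at $z$ minus the projection of $z$ onto the unit ball, and this difference is nonexpansive in $z$. If $p_cq_c>0$, both terms of row $c$ are quadratic. Hence $f_i$ has exponents $(p_i,q_i)$, with constants depending only on $n$ and the exponents.

The matrix $X^\circ$ with rows $\xi_ca\sum_jw_j$ is feasible. It satisfies $\cA_cX_c^\circ=0$ and $\|X_c^\circ\|=|\xi_c|\varepsilon^s$. By \eqref{supp}, $\varphi_c(X_c^\circ)\le\varepsilon$. As $f$ is coercive, there is a solution $X^*$, and
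\begin{equation}\label{fstar}
0\le f(X^*)\le n\varepsilon.
\end{equation}
Thus $\|X_c^*\|\le n+1$. On the unit ball around $X^*$, the nonnegative convex function $f$ is bounded in terms of $n$ and the exponents, and so are its subgradients at $X^*$. Since $f$ is finite, a Lagrange multiplier exists. Since $A$ has full row rank, its norm is bounded in terms of $A$ and the exponents. This gives $R$.

\emph{Step 3: if all rows of $X$ are orthogonal to $w_N$, then $\Err(X)>\varepsilon$.}
Suppose that $\Err(X)\le\varepsilon$. Then $f(X)\le(n+1)\varepsilon$ by \eqref{fstar}. With $\rho=(n+1)\varepsilon^{1-t}$, we get from \eqref{supp}
\[
\|AX\|\le\rho,\qquad\|\cA_cX_c\|\le\rho\quad\text{whenever }\zeta_c\ne0.
\]
Let $Z=\sum_{c\in I_+}\zeta_cX_c$ and
\[
Z'=\sum_{c\in I_+\cup I_-}\zeta_cX_c=(AX)^T\bar\lambda-\sum_{c:\,\xi_c=0}\zeta_c\cA_cX_c.
\]
Put $z_0=a$ and $z_j=\langle w_j,Z\rangle$ for $j\ge1$, so that $z_N=0$. Using $\sum_{I_+}\xi_c\zeta_c=1$ for $j=1$, we have
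\[
z_j-z_{j-1}=\begin{cases}
\sqrt2\sum_{c\in I_+}\zeta_c(\cA_cX_c)_j,&j\text{ odd},\\[2pt]
-\sqrt2\sum_{c\in I_-}\zeta_c(\cA_cX_c)_j+\langle w_j-w_{j-1},Z'\rangle,&j\text{ even}.
\end{cases}
\]
The vectors $(w_j-w_{j-1})/\sqrt2$ with $j$ even are orthonormal. So the vector of these $N$ differences has norm at most $C_3\rho$. Hence $a=|z_N-z_0|\le\sqrt NC_3\rho$, that is,
\[
\varepsilon^s\le(n+1)C_3N\varepsilon^{1-t}=\varepsilon^s/2.
\]
This is a contradiction.

\emph{Step 4: choice of the $w_j$.}
A proximal call separates over rows, so we treat it as at most $n$ successive queries on single rows. In the general case we treat a call as one query. By Step 1, each query then involves at most one row of $I_+\cup I_-$. There are at most $nK$ queries, and their minimizers have at most $nK$ rows in total.

We choose the $w_j$ in order, each orthogonal to the earlier ones and to all rows of the minimizers returned so far. At each query we first choose one or two new vectors, so that the last index $j$ is odd if the query involves a row of $I_+$, and even otherwise. Let $\phi$ be the queried part of $f$. Let $\phi^{[j]}$ be obtained from it by deleting the components of index greater than $j$ from $\cA_c$, $c\in I_+\cup I_-$. The function $\phi^{[j]}$ is finite, convex and coercive, and depends only on $w_1,\dots,w_j$. We answer the query with a minimizer $x$ of $\phi^{[j]}+\psi$, the value $\phi^{[j]}(x)$, and a corresponding subgradient.

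The deleted components have index at least $j+2$. They involve only $w_{j+1},\dots,w_N$, so they vanish at $x$. Thus $\phi(x)=\phi^{[j]}(x)$, while $\phi\ge\phi^{[j]}$ everywhere. It follows that $\partial\phi^{[j]}(x)\subseteq\partial\phi(x)$, and the answer is valid for the final function $f$.

After the last query, at most $2nK<N$ vectors have been chosen. We choose the others to be orthogonal also to the $n$ rows of the output. All these choices are possible because $d\ge N+nK+n$. By Step 3 the output has error greater than $\varepsilon$, and $N\le3nK$ gives the claim.
\end{proof}

The graded ALM makes $m$ calls per iteration. By Remark \ref{dimfree}, Theorem \ref{main} with $\alpha=\kappa$ (or $\alpha=\kappa_0$ for proximal methods) therefore matches Theorem \ref{lower} up to a factor independent of $K$ and $d$. The hard instance depends on $K$, so there is no conflict with Theorem \ref{little}.

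\subsection{Consequences for \eqref{P1}, \eqref{P2} and \eqref{P3}}
For standard exponents, $\kappa\in\{0,\frac12,1\}$, and the three cases have a simple description. Let $\mathcal R$ be the sum of the ranges of the $A_j$ with $q_j>0$.

\begin{corollary}\label{tri}
Let the exponents be standard, and consider the condition
\begin{equation}\label{star}
\sum_{j:\,p_j=0}A_jx_j=0\quad\Longrightarrow\quad A_jx_j\in\mathcal R\ \text{ for all $j$ with }p_j=0.
\end{equation}
\begin{itemize}
\item[(i)] If \eqref{star} fails, the optimal dimension-free rate of splitting methods is $\Theta(1/K)$.
\item[(ii)] If \eqref{star} holds, the graded ALM with $\alpha=\frac12$ has the dimension-free rate $O(1/K^2)$, and $\Err(\widehat Y^K)=o(1/K^2)$ on every instance.
\item[(iii)] Suppose that the ranges of the $A_j$ with $p_j=0$ form a direct sum, and that $Ax=0$ implies $A_jx_j\in\mathcal R$ for all $j$. Then the graded ALM with $\alpha=1$ converges linearly. In all other cases, no splitting method has a dimension-free rate $o(1/K^2)$.
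\end{itemize}
\end{corollary}
\begin{proof}
We have $\Lambda_0=\mathcal R^\perp$, $\Lambda_{1/2}=\R^l$ and $V_{1/2}=\ker A$. Condition \eqref{star} says that the pair $(s,t)=(0,0)$ does not occur in \eqref{kappa}, that is, $\kappa\ge\frac12$. The two conditions in (iii) say that $(0,\frac12)$ and $(\frac12,0)$ do not occur, that is, $\kappa=1$. Now apply Theorems \ref{main}, \ref{little} and \ref{lower}.
\end{proof}

For \eqref{P1}, we have $\lambda^TAx=0$ on $\ker A$, so $\kappa=1$. This agrees with the geometric rates of the unsplit ALM \cite{ZSPY}. If $\ker A\ne\{0\}$, then $\kappa_0=p_1+q_1$, which governs methods such as the linearized ALM.

For \eqref{P2}, $Ax=0$ implies $\lambda^TA_1x_1=-\lambda^TA_2x_2$. If this number is nonzero, so are $x_1$, $x_2$, $A_1^T\lambda$ and $A_2^T\lambda$. Hence
\[
\kappa=\max\{p_1,p_2\}+\max\{q_1,q_2\}
\]
if the ranges of $A_1$ and $A_2$ intersect nontrivially, and $\kappa=1$ otherwise. No rank condition on $A_1$ or $A_2$ is needed.

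For \eqref{P3}, the assumption of \cite{ZXL} is the case $\mathcal R=\R^l$ of \eqref{star}, with a single smooth block. Condition \eqref{star} is strictly weaker. For example, take the constraints
\[
x_1+x_2+x_3=b_1,\qquad x_2-x_4=b_2,
\]
with $f_1,f_2$ merely convex, $\nabla f_3$ Lipschitz continuous and $f_4$ strongly convex. Three blocks are not strongly convex, and $A_3$ does not have full row rank. Here $V_0=\{(z,0,-z,0)\}$ and $A^T\Lambda_0=\{(0,z,0,-z)\}$, and $\kappa_0=\kappa=\frac12$. So the four proximal mappings suffice for $o(1/K^2)$. In \eqref{DB}, the penalty of the first constraint decreases like $1/k$, while that of the second increases like $k$.

Rates strictly between $1/K^2$ and linear also occur. For the constraint $x_1+\dots+x_m=b$ with $m\ge2$, \eqref{VL} gives $\kappa_0=\kappa=p_{(2)}+\max_iq_i$, where $p_{(2)}$ is the second entry of $p_1,\dots,p_m$ in nondecreasing order. If $m=3$, two blocks have convexity exponent $\frac14$ and the third has a Lipschitz continuous gradient, then the optimal rate is $\Theta(1/K^4)$.

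\section{Conclusions}
We extended the prediction-correction framework of \cite{ZXL} so that an estimate at one saddle point controls both optimality and feasibility. With graded penalties, it yields the rate $O(K^{-1/(1-\kappa)})$ for $\kappa<1$, which is optimal among deterministic splitting methods in high dimension, and linear convergence for $\kappa=1$. For strongly convex and Lipschitz smooth blocks, \eqref{star} is exactly the condition for $O(1/K^2)$. The optimality concerns the order in $K$, and we have not optimized the dependence of the constants on $A$, $\sigma$ and $L$. The method needs these data and, for nonstandard exponents, the number of iterations in advance. Sharp constants and lower bounds for randomized methods are left for future work.

\end{document}
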